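# Majority Votes of One-Dimensional Maps Compare Distances in Every Doubling or Minor-Free Metric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A majority vote of very low-dimensional random projections can tell which of two Euclidean points is closer to a query. We prove that, with nonlinear maps, voting does not need Euclidean geometry. For $0<\gamma\le1$, every metric space of doubling dimension at most $\lambda$, where $\lambda\ge1$, has $(2/\gamma)^{O(\lambda)}$ maps to the real line whose majority is right whenever the two distances differ by a factor of at least $1+\gamma$. This count is independent of the number of points and optimal up to the constant in the exponent. For fixed $\gamma$, $O(\log n)$ maps suffice for $n$-vertex graphs that exclude a fixed minor. In contrast, on some $n$-point spaces of fixed doubling dimension a single Euclidean embedding needs $n^{\Omega(1)}$ dimensions for the same task.

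## 1 INTRODUCTION

The Johnson-Lindenstrauss (JL) lemma [16] places $n$ Euclidean points in $O(\log n)$ dimensions with nearly unchanged distances, and the optimal dimension is now known [15]. Zouzias and Vlachos [23] asked whether several maps of much lower dimension can replace one such embedding. In their scheme each map votes on whether a query $q$ is closer to $x$ or to $y$, and the majority decides. They proved that enough random projections answer every well-separated Euclidean comparison. Their experiments suggest that such an ensemble can be better than one embedding of the same total size.

Their proof is confined to Euclidean distance, and it makes most voters approximately preserve both distances. It leaves open whether voting has any power of its own. Which metrics can a majority of very low-dimensional maps represent? Can it succeed where every Euclidean embedding of comparable size fails?

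We show that a vote among maps to the *line* represents every doubling metric to any fixed accuracy, with a number of voters that does not grow with the space (Theorem 3.1). For planar and other minor-free graphs, it achieves the logarithmic size of the JL lemma (Theorem 3.2). On some spaces, a constant number of lines do what one Euclidean embedding can do only in polynomially many dimensions (Theorem 3.3).

Our maps are nonlinear and depend on the metric, and queries must be points of the space. Theorem 3.3 shows that nonlinearity is necessary. The constants are large, so these results concern expressive power rather than practical indexing.

## 2 RELATED WORK

Voting among one-dimensional random projections goes back to Kleinberg [18]. His guarantee and that of [23] apply to Euclidean metrics, and hence also to metrics with a Euclidean square root, such as finite subsets of $\ell_1$. BoostMap [5] combines one-dimensional maps for general distances, without a worst-case guarantee. Assouad's embedding [4] followed by a Euclidean vote handles doubling spaces, but only for distance ratios above a constant that grows with the dimension. Ratios near one follow from [13] for doubling subsets of Euclidean space. We know of no earlier guarantee at ratios near one, with a polylogarithmic number of line voters, for general doubling or planar metrics.

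Other ways of combining maps are better understood. Har-Peled and Mendel [14] approximate the square root of a doubling metric by a *maximum* over line maps. Tree covers [7, 10, 11] use a *minimum* over trees, and locality-sensitive orderings [9] guarantee that *some* ordering serves each pair. These results promise one good map per pair, whereas a majority vote needs most maps to be right. We borrow their use of shifted scales and net hierarchies.

Single order-preserving embeddings are studied in [1, 3, 8], and limits on sketching norms in [2]. Our separation tests coordinate steps against diagonal steps, an idea from metric cotype [20, 21]. Making votes cancel outside a chosen comparison is McGarvey's idea [19]. The new ingredient is a way to obtain this cancellation on a line, at all scales at once.

## 3 OUR APPROACH

Let $(M,d)$ be a metric space. A triple $(q,x,y)$ is *$\gamma$-separated* if $y\ne q$ and $d(q,y)\ge(1+\gamma)d(q,x)$. The vote of a map $f$ into a Euclidean space is
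$$\mathrm T_f(q,x,y)=\operatorname{sgn}\big(\|f(q)-f(y)\|-\|f(q)-f(x)\|\big).$$
The map is *correct* on a separated triple if its vote is $+1$.

The space has *doubling dimension* at most $\lambda$ if every set of diameter $\Delta$ is covered by at most $2^\lambda$ sets of diameter at most $\Delta/2$. Subspaces inherit this bound.

The main difficulty is that a map which knows little about a triple still votes on it. A map that resolves many scales normally keeps nearby points together, and so votes according to its own rough notion of distance. This bias can overwhelm the rare informative votes.

We suppress the bias by scattering the points at random over $3N$ integer sites and storing all information in tiny offsets. The information is read when the query's site is exactly halfway between the other two, which has probability of order $1/N$. The bias acts only when all three points share a site, which has probability of order $1/N^2$.

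**Theorem 3.1.** *Let $0<\gamma\le1$ and $\lambda\ge1$. Let $M$ be a finite or infinite metric space of doubling dimension at most $\lambda$. There are $l\le(2/\gamma)^{O(\lambda)}$ maps $M\to\mathbb R$ such that, on every $\gamma$-separated triple, more than half of them are correct.*

**Remark 1.** Every norm on $\mathbb R^m$ has doubling dimension $O(m)$. Thus every norm admits finitely many one-dimensional voters, chosen before any data are seen, that serve all data sets and all queries.

**Theorem 3.2.** *For every graph $H$ and $0<\gamma\le1$ there is a constant $K$ with the following property. For the shortest-path metric of any connected $H$-minor-free graph with $n\ge2$ vertices and positive edge lengths, the conclusion of Theorem 3.1 holds with $l\le K\log n$.*

Both theorems are proved after the references. The next one is proved in Section 5.

**Theorem 3.3.** *Let $m>48^2$ and $1<1+\gamma\le\sqrt m/48$.*

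*(a) Give $\mathbb Z_s^m$ the cyclic $\ell_\infty$ metric, and let $n=s^m$. If $s$ is sufficiently large in terms of $m$, every map $\mathbb Z_s^m\to\mathbb R^t$ that is correct on all $\gamma$-separated triples has $t\ge n^{1/(6m)}$.*

*(b) For every finite family of linear maps from $\ell_\infty^m$ into Euclidean spaces, there is a $\gamma$-separated triple on which fewer than half are correct.*

**Discussion:** The torus in (a) has doubling dimension at most $2m$. Fix $m$ and $\gamma$ and let $n$ grow. The ensemble then has constant total dimension, while a single Euclidean embedding needs dimension $n^{\Omega(1)}$.

Both upper bounds use the following two properties, required for every $r>0$.

**(P) Partitions.** There is a random partition of $M$ into cells of diameter at most $r$ that separates any $x,y$ with probability at most $\beta d(x,y)/r$.

**(W) Witnesses.** A *witness* consists of sets $A,B,C\subseteq M$ and a labeling $h$ of $M$. It *captures* $(q,x,y)$ if $q\in A$, $x\in B$, $y\in C$ and $h(q)=h(x)$. We require a random witness such that:

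- every captured triple has $d(q,y)\ge\max\{d(q,x),r/2\}$;
- every triple with $r\le d(q,y)\le4r$ and $d(q,x)\le d(q,y)-\gamma r/2$ is captured with probability at least $p$.

**Lemma 3.4.** *Let $0<\gamma\le1$, and let a finite space $M$ satisfy (P) and (W) with $\beta\ge1$ and $p>0$. There is a random map $M\to\mathbb R$ that is correct on each $\gamma$-separated triple with probability at least $1/2+\eta$. Here $\eta=cp^2/\log^2(2\beta/\gamma)$ for an absolute constant $c>0$.*

Section 4 constructs this map. Sampling turns it into a finite ensemble.

**Lemma 3.5.** *If also $|M|\le n$ and $l>6\eta^{-2}\ln n$, there are $l$ maps such that at least $(1/2+\eta/2)l$ are correct on each $\gamma$-separated triple.*

*Proof.* Draw $l$ independent maps. By Hoeffding's inequality, a given triple fails with probability at most $e^{-l\eta^2/2}<n^{-3}$. Take a union bound. □

## 4 TIE-MAP

We now prove Lemma 3.4. Put
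$$\delta=\frac{\gamma}{100\beta},\qquad \alpha=\frac1{2\log_2(24\beta/\delta)},\qquad \eta_0=\frac{\alpha p}{108}.$$
Call a $\gamma$-separated triple *lopsided* if $d(q,x)\le\delta d(q,y)$, and *balanced* otherwise. The index $k$ ranges over the integers for which $2^k$ lies between a third of the least positive distance and the diameter of $M$.

**Encoding one scale:** Let $r=2^k$. Independently draw a witness for $r$ and a partition into cells of diameter at most $\delta r$. Choose a representative in each cell, and write $z'$ for the representative of $z$. Color the cells independently and uniformly with $1,2,3$.

Let $A^*$ be the union of the cells of color 1 whose representative is in $A$. Define $B^*$ from color 2 and $B$, and $C^*$ from color 3 and $C$. These three sets are disjoint.

Draw independent uniform signs $\sigma$, $\zeta$, and $\xi_a$ for each label $a$. Define three integer-valued functions by the table below, and set them to zero elsewhere.

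| $z$ lies in | $\chi$ | $u_k(z)$ | $v_k(z)$ | $w_k(z)$ |
|---|---|---|---|---|
| $A^*$ | $\xi_{h(z')}$ | $\chi$ | $10\sigma$ | $-10\sigma-\chi$ |
| $B^*$ | $-\zeta\xi_{h(z')}$ | $20\sigma$ | $\chi$ | $-20\sigma-\chi$ |
| $C^*$ | $\zeta$ | $40\sigma$ | $-40\sigma-\chi$ | $\chi$ |

Finally, with probability $1-\alpha$, replace all three functions by zero. Put
$$L_k(q,x,y)=u_k(q)+v_k(x)+w_k(y).$$
The three functions sum to zero and are constant on cells. Hence $L_k=0$ whenever $q,x,y$ share a cell.

We claim that, for every ordered triple,
$$\mathbb E\operatorname{sgn}L_k(q,x,y)=\frac\alpha2\Pr\big[q\in A^*,\ x\in B^*,\ y\in C^*,\ h(q')=h(x')\big].\tag{1}$$
Condition on everything except the signs, and suppose that the functions were not replaced by zero. There are three cases.

- *The points miss one of $A^*,B^*,C^*$.* Flip $\sigma$. Also flip $\zeta$ if $A^*$ is missed, all $\xi_a$ if $C^*$ is missed, or both if $B^*$ is missed, using one missed set. This negates all function values at these points, so the mean sign is zero.
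- *They meet all three sets, in an order other than $A^*,B^*,C^*$.* The coefficient of $\sigma$ in $L_k$ is a signed sum of a nonempty subset of $\{10,20,40\}$, so it has absolute value at least 10. The other terms total at most 3 in absolute value. The mean sign is again zero.
- *They meet the sets in that order.* Then $L_k=\xi_{h(q')}-\zeta\xi_{h(x')}+\zeta$. For different labels, the three terms are independent uniform signs. For equal labels, the four equally likely values are $1,1,1,-3$, whose mean sign is $1/2$.

This proves (1).

**Stacking the scales:** Make these choices independently for each $k$. Put
$$(u,v,w)=\sum_k1000^k(u_k,v_k,w_k),\qquad L(q,x,y)=u(q)+v(x)+w(y).$$
Two points always miss one of the three sets. By the first case above,
$$u(y)-u(x),\quad v(y)-v(x),\quad w(y)-w(x)\quad\text{each have a symmetric law.}\tag{2}$$
Each $L_k$ is an integer of absolute value at most 102. The highest nonzero one therefore determines the sign of $L$, and
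$$\mathbb E\operatorname{sgn}L=\sum_k\Pr[L_j=0\text{ for all }j>k]\;\mathbb E\operatorname{sgn}L_k.\tag{3}$$
By (1), every term is nonnegative.

Let $(q,x,y)$ be $\gamma$-separated. At scale $r$, passing to representatives changes each distance by at most $\gamma r/50$. If the reversed triple $(q',y',x')$ were captured, we would have $d(q,x)\ge r/3$ and $d(q,y)-d(q,x)\le\gamma r/25$. This contradicts separation, so
$$\mathbb E\operatorname{sgn}L(q,y,x)=0.\tag{4}$$

Now suppose that the triple is balanced, and choose $r=2^k$ with $1.5r\le d(q,y)<3r$. Then $d(q,y)-d(q,x)\ge0.75\gamma r$. All three pairwise distances exceed $\delta r$, so the points lie in different cells. Their representatives satisfy the hypotheses of the second part of (W). Thus (1) gives $\mathbb E\operatorname{sgn}L_k\ge\alpha p/54$. Moreover, by (P),
$$\sum_{j>k}\Pr[L_j\ne0]\le\alpha\sum_{j>k}\min\{1,6\beta2^{k-j}/\delta\}\le\tfrac12 .$$
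It follows from (3) that
$$\mathbb E\operatorname{sgn}L(q,x,y)\ge\eta_0\quad\text{for balanced triples.}\tag{5}$$

**Placing the points on a line:** Let $N=\lceil108/\eta_0\rceil$. Each point $z$ independently draws uniform $\tau_z\in\{-1,0,1\}$ and $i_z\in\{1,\dots,N\}$. Its *site* is $I_z=10N\tau_z+i_z$. Put $g_{-1}=v$, $g_0=-u/2$, $g_1=w$, and
$$f(z)=I_z+\varepsilon\,g_{\tau_z}(z),$$
where $\varepsilon>0$ makes all possible offsets smaller than $1/10$ in absolute value.

Take a $\gamma$-separated triple of distinct points. There are four cases.

1. *$|I_y-I_q|\ne|I_x-I_q|$.* The sites determine the vote, and exchanging the sites of $x$ and $y$ reverses it. This case contributes zero to the expected vote.
2. *$I_x=I_y\ne I_q$.* Given the sites, the vote is a fixed sign times $\operatorname{sgn}(g_{\tau_x}(y)-g_{\tau_x}(x))$. It has mean zero by (2).
3. *$I_x+I_y=2I_q$ and $I_x\ne I_y$.* Then $\tau_x+\tau_y=2\tau_q$ and $i_x+i_y=2i_q$, and the vote is
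$$\operatorname{sgn}(I_y-I_q)\operatorname{sgn}\big(g_{\tau_x}(x)+g_{\tau_y}(y)-2g_{\tau_q}(q)\big).$$
If the three $\tau$'s are equal, exchanging the sites of $x$ and $y$ again reverses it. Otherwise $(\tau_x,\tau_q,\tau_y)$ is $(-1,0,1)$ or $(1,0,-1)$, and the vote is $\operatorname{sgn}L(q,x,y)$ or $-\operatorname{sgn}L(q,y,x)$, respectively. Each of these two events has probability at least $1/(54N)$.
4. *All three sites coincide.* This has probability $1/(9N^2)$.

The sites are independent of $L$. Using (4), we obtain
$$\mathbb E\,\mathrm T_f(q,x,y)\ge\frac{\mathbb E\operatorname{sgn}L(q,x,y)}{54N}-\frac1{9N^2}.\tag{6}$$
If instead $x=q$, the vote is never negative.

**Handling lopsided triples:** For each $k$, draw a partition into cells of diameter at most $2^k$. Give its cells distinct numbers in $\{1,\dots,|M|\}$, and let $c_k(z)$ be the number of the cell of $z$. Put $\Theta=4|M|$ and $f'=\sum_k\Theta^kc_k$.

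For a lopsided triple, choose $k$ with $2^k<d(q,y)\le2^{k+1}$. Level $k$ separates $q$ from $y$, so $|f'(q)-f'(y)|\ge2\Theta^k/3$. Some level $j\ge k$ separates $q$ from $x$ with probability at most $4\beta\delta\le1/4$. Otherwise $|f'(q)-f'(x)|\le\Theta^k/3$. Hence $\mathbb E\,\mathrm T_{f'}\ge1/2$.

The final map is $f'$ with probability $1/N^2$ and $f$ otherwise. By (3), (5) and (6), its expected vote is at least
$$\frac1{2N^2}-\frac1{9N^2}\quad\text{on lopsided triples},\qquad \Big(1-\frac1{N^2}\Big)\frac2{N^2}-\frac{10}{9N^2}\quad\text{on balanced ones}.$$
Both quantities exceed $1/(3N^2)$.

To remove ties, add i.i.d. symmetric continuous noise to the values, small enough to preserve all nonzero votes. A tied vote becomes a fair coin, or becomes correct if $x=q$. The map is now correct with probability at least $1/2+1/(6N^2)$. This proves Lemma 3.4. □

**Answering kNN queries:** The majority relation may have cycles, so we rank a finite data set by the number of pairwise wins. Suppose $d(q,y)>(1+\gamma)^2d(q,x)$. Any point $z$ that $y$ beats has $d(q,z)>d(q,y)/(1+\gamma)$, so $x$ beats it too. Also $x$ beats $y$. Thus $x$ ranks above $y$, and the whole ranking is correct up to a factor $(1+\gamma)^2$.

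## 5 LOWER BOUNDS

### 5.1 Tightness of the Main Theorem

**Proposition 5.1.** *Let $0<\gamma\le1$, let $m\ge1$ be an integer, and put $N=(\lfloor1/\gamma\rfloor+1)^m$. On some finite space of doubling dimension at most $m+1$, any $l$ maps into $\mathbb R^t$ whose majority is correct on all $\gamma$-separated triples satisfy $lt=\Omega(N/\log N)$.*

*Proof.* Take two copies $U,V$ of the grid $(\gamma\mathbb Z\cap[0,1])^m$, each with the $\ell_\infty$ metric. Any assignment of distances $1$ or $1+\gamma$ between $U$ and $V$ gives a metric. Its doubling dimension is at most $m+1$, because a set meeting both copies has diameter at least 1.

Fix $\lfloor N/2\rfloor$ disjoint pairs in $V$. For each $q\in U$ and each pair, choose which member is nearer to $q$. This gives $2^{N\lfloor N/2\rfloor}$ metrics, no two of which admit the same votes.

The relevant votes of one map are the signs of at most $N^2$ quadratics in $2Nt$ variables. By Warren's bound [22], $k$ quadratics in $v$ variables have $(O(k))^v$ sign patterns. Hence $l$ maps produce at most $N^{O(Nlt)}$ patterns, and the claim follows. □

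Since $N\ge(2/\gamma)^{m/2}$, Theorem 3.1 is optimal up to the constant in the exponent.

### 5.2 Linear Maps and Single Embeddings

We prove Theorem 3.3. Put $D=\sqrt m/48$. Let $z$ be uniform in $[-1,1]^m$, and let $e$ be an independent, uniformly random standard basis vector.

Hyperplane sections of a unit cube have volume at most $\sqrt2$ [6]. So, for every Euclidean unit vector $a$, the variable $\langle a,z\rangle$ has density at most 1, and
$$\mathbb E|\langle a,z\rangle|^{-1/2}\le\sqrt8.\tag{7}$$

*Proof of (b).* The zero map is never correct. Scale any other linear map $G$ to have Frobenius norm 1. Then $\|Gz\|^2$ is a convex combination of terms $\langle a,z\rangle^2$, so (7) and Jensen's inequality give $\mathbb E\|Gz\|^{-1/2}\le\sqrt8$. Also $\mathbb E\|Ge\|^{1/2}\le m^{-1/4}$. By Markov's inequality,
$$\Pr\big[\|Gz\|<D\|Ge\|\big]\le\sqrt{8D}\,m^{-1/4}=1/\sqrt6<1/2.$$
The triple $(0,z,De)$ is always $\gamma$-separated. Averaging over the voters finishes the proof. □

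*Proof of (a).* Suppose $f$ is such a map with $t<s^{1/6}$. Implied constants may depend on $m$. Extend $f$ periodically to $\mathbb R^m$ by $F(q)=f(\lfloor q\rfloor)$. With $q$ uniform in $[0,s)^m$, define
$$\Psi(x)=\mathbb E_q\|F(q+x)-F(q)\|^2,$$
$$\phi_q(r)=\max_{\|x\|_\infty\le r}\|F(q+x)-F(q)\|^2,\qquad\Phi(r)=\mathbb E_q\phi_q(r).$$
The function $\Phi$ is nondecreasing, and $\Phi(1)>0$ because $f$ is injective. Since $\sqrt\Psi$ is subadditive and periodic, $\Psi\le s^2\Phi(1)$. Rounding changes distances by at most 1, so correctness of $f$ gives
$$\|F(q+y)-F(q)\|^2\ge\phi_q(r)\qquad\text{if }r\ge1\text{ and }3Dr\le\|y\|_\infty\le s/4.\tag{8}$$

*Low dimension forces $\Phi$ to grow.* Put $r_2=s^{0.9}$ and $r_1=r_2/(3D(t+1))$, so that $r_1\ge2$ for large $s$. Consider the points $q_i=q+3Dr_1ie_1$ for $0\le i\le t+1$, and let $b_{ij}=\|F(q_i)-F(q_j)\|^2$.

By (8), $\phi_{q_i}(r_1)\le b_{ij}\le\phi_{q_i}(r_2)$ for $i\ne j$. As $b_{ij}=b_{ji}$, any two of these numbers differ by at most
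$$E=\sum_i\big(\phi_{q_i}(r_2)-\phi_{q_i}(r_1)\big).$$
The $t+2$ images are affinely dependent. So there is a unit vector $c$ with $\sum c_i=0$ and $\sum c_iF(q_i)=0$, and then
$$0=\sum_{i\ne j}c_ic_jb_{ij}\le-b_{01}+(t+1)E.$$
Averaging over $q$ yields
$$\Phi(r_2)-\Phi(r_1)\ge\Phi(1)/(t+2)^2.\tag{9}$$

*Fourier analysis limits this growth.* Let $Z$ be the difference of two independent Gamma variables of shape $1/4$ and scale 1. It has exponential tails, density $\Theta(|u|^{-1/2})$ for $0<|u|\le1$, and characteristic function $\psi(u)=(1+u^2)^{-1/4}$. Put $R=r_2Z$, independent of $z$ and $e$.

The function $\psi$ is convex in $u^2$, and it is concave and increasing in $|u|^{-1/2}$. Jensen's inequality and (7) give, for every $\omega\in\mathbb R^m$,
$$\mathbb E\cos\langle\omega,Rz\rangle\le\psi(r_2\|\omega\|/8)\le\mathbb E\cos\langle\omega,6DRe\rangle.$$
By Parseval's identity, $\Psi(x)$ is a nonnegative combination of terms $1-\cos\langle\omega,x\rangle$. Therefore
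$$\mathbb E\big[\Psi(6DRe)-\Psi(Rz)\big]\le0.\tag{10}$$

The event $|R|<1$ contributes at least $-O(r_2^{-1/2})\Phi(1)$ to (10). So does the event $|R|>s/(24D)$, whose probability is $\exp(-\Omega(s^{0.1}))$.

In the remaining range, (8) bounds the integrand below by $\Phi(2|R|)-\Phi(|R|)\ge0$. On $[r_1/2,r_2]$ the density of $|R|$ at $r$ is $\Omega(t^{-1/2})/r$, and
$$\int_{r_1/2}^{r_2}\big(\Phi(2r)-\Phi(r)\big)\frac{dr}r\ge\ln2\,\big(\Phi(r_2)-\Phi(r_1)\big).$$
Combining this with (9) and (10) gives $t^{-5/2}=O(s^{-0.45})$. Hence $t=\Omega(s^{0.18})$, a contradiction for large $s$. □

## 6 CONCLUSION

A majority of line maps compares distances to any fixed accuracy in every doubling metric with a bounded number of voters, and in every minor-free graph with logarithmically many. On some doubling spaces, neither a vote of linear maps nor one Euclidean embedding of bounded dimension can do this. We leave open the exact exponent in Theorem 3.1, and whether the factor $\log n$ can be removed for planar graphs.

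---

**Proof of Theorem 3.1:** A *$\rho$-net* is a maximal set with pairwise distances greater than $\rho$. We repeatedly use the following packing bound. For $\rho\le\Delta$, a set of diameter at most $\Delta$ with pairwise distances greater than $\rho$ has at most $(2\Delta/\rho)^\lambda$ points. Assume first that $M$ is finite.

*Property (P).* Order an $(r/4)$-net and draw a radius uniformly from $[r/4,r/2]$. Assign each point to the first net point within that radius. Points $x,y$ are separated only if the radius lies between $d(a,x)$ and $d(a,y)$ for a net point $a$ within $r/2$ of one of them. There are at most $2\cdot8^\lambda$ such points $a$, each contributing probability at most $4d(x,y)/r$. So (P) holds with $\beta=8^{\lambda+1}$.

*Property (W).* Put $\rho=\gamma r/40$. Greedily color a $\rho$-net with at most $(1600/\gamma)^\lambda$ colors, so that points of equal color are more than $10r$ apart. Let $U$ be a uniformly random color class, and let $\theta$ be an independent, uniformly random multiple of $\rho$ in $[r/2,4r]$. Let $h(z)$ be a point of $U$ nearest to $z$, and put
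$$A=\{z:d(z,U)\le\rho\},\quad B=\{z:d(z,U)\le\theta-\rho\},\quad C=\{z:d(z,U)\ge\theta+\rho\}.$$
A captured triple has $d(q,x)\le\theta\le d(q,y)$, which gives the first part of (W).

Take a triple as in the second part, so that $d(q,x)\le d(q,y)-20\rho$. With probability at least $\gamma/15$,
$$d(q,y)-15\rho\le\theta\le d(q,y)-5\rho.\tag{11}$$
With probability at least $(\gamma/1600)^\lambda$, the class $U$ has a point within $\rho$ of $q$. That point is less than $5r$ from each of $q,x,y$, so it is their nearest point of $U$. When both events occur, the triple is captured. Thus (W) holds with $p=(\gamma/2)^{O(\lambda)}$.

*Local ensembles.* Apply Lemma 3.4 with $\gamma/2$ in place of $\gamma$. We obtain one value $\eta=(\gamma/2)^{O(\lambda)}$ that is valid for all finite spaces of doubling dimension at most $\lambda$. Put
$$P=\lceil8\cdot12^\lambda/\eta\rceil,\qquad S=\lceil8\log_2(2000P/\gamma)/\eta\rceil,\qquad n_0=(8\cdot2^S)^\lambda.$$
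By Lemma 3.5 there is an $l_0=O(\lambda S/\eta^2)$ such that every subspace with at most $n_0$ points has a list of $l_0$ maps, of which a fraction at least $1/2+\eta/2$ is correct on each $(\gamma/2)$-separated triple.

We may take these maps to have values in $\{0,\dots,Q\}$, where $Q\ge1$ depends only on $n_0$. Indeed, correctness survives a small rational perturbation, scaling and translation, and there are only finitely many sets of triples on at most $n_0$ labeled points.

*Assembling the maps.* Fix a base point $o$. For $a\in\{0,\dots,S-1\}$ and $k\in\mathbb Z$, put $R_k=2^{a+kS}$. Fix an ordered $R_k$-net $\mathcal N_k$ whose first point is $o$.

For $b\in\{1,\dots,P\}$, define the *parent* of $z\in\mathcal N_k$ to be the first point of $\mathcal N_{k+1}$ within distance $(1+b/P)R_{k+1}$ of $z$. At all sufficiently low levels, every point of $M$ is its own parent. Hence each $z\in M$ has an ancestor $\pi_k(z)\in\mathcal N_k$, and $d(z,\pi_k(z))\le4R_k$.

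By the packing bound, each node has at most $n_0$ children. Choose a local ensemble on each set of siblings. Together, their $j$-th members define a map $\varphi_{k,j}:\mathcal N_k\to\{0,\dots,Q\}$. Put
$$f_{a,b,j}(z)=\sum_{k\in\mathbb Z}(10Q)^k\big(\varphi_{k,j}(\pi_k(z))-\varphi_{k,j}(o)\big).$$
If $R_k\ge2d(z,o)$, then $\pi_{k-1}(z)$ is within $R_k$ of $o$, so $\pi_k(z)=o$. The series therefore converges, and its absolute value is bounded in terms of $d(z,o)$, $\lambda$ and $\gamma$. The number of maps is $l=SPl_0=(2/\gamma)^{O(\lambda)}$.

*Counting correct votes.* Let $(q,x,y)$ be $\gamma$-separated, and put $\Delta=d(q,y)$. For each $a$, let $k$ be the largest index with $R_k\le\gamma\Delta/100$.

Discard $a$ if $R_{k+1}<10P\Delta$. Each discarded $a$ accounts for a different power of two between $\gamma\Delta/100$ and $10P\Delta$. So we discard at most a fraction $\log_2(2000P/\gamma)/S\le\eta/8$ of the values of $a$.

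For a remaining $a$, the level-$k$ ancestors of $q,x,y$ are within $\gamma\Delta/25$ of the original points. They form a $(\gamma/2)$-separated triple, because $d(q,y)-(1+\gamma/2)d(q,x)\ge\gamma\Delta/4$, and moving to ancestors changes this quantity by at most $\gamma\Delta/5$.

These ancestors lie within $2\Delta$ of $q$. They therefore have the same parent unless some $c\in\mathcal N_{k+1}$ satisfies
$$\big|d(c,q)-(1+b/P)R_{k+1}\big|\le2\Delta.$$
Such a point $c$ is within $3R_{k+1}$ of $q$, so there are at most $12^\lambda$ candidates. Each rules out at most one $b$, since $4\Delta<R_{k+1}/P$. Discarding these values of $b$ costs a further fraction of at most $\eta/8$.

For each remaining pair $(a,b)$, a fraction at least $1/2+\eta/2$ of the indices $j$ are correct on the three ancestors. Fix such a $j$. The levels above $k$ contribute equally to $q,x,y$. Level $k$ makes the distance to $y$ exceed the distance to $x$ by at least $(10Q)^k$. The lower levels change each distance by at most $(10Q)^k/9$. Hence $f=f_{a,b,j}$ satisfies
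$$|f(q)-f(y)|-|f(q)-f(x)|\ge(10Q)^k/2.\tag{12}$$
In total, a fraction at least $1/2+\eta/4$ of the maps satisfy (12). This proves the theorem for finite $M$.

*Infinite spaces.* Apply the construction to each finite subset containing $o$. The bound on $|f_{a,b,j}(z)|$ does not depend on the subset. Neither does the right side of (12), since $k$ depends only on $a$ and $\Delta$.

Consider the product of the resulting compact intervals over all $(a,b,j)$ and all $z\in M$. For each separated triple, the requirement that at least $(1/2+\eta/4)l$ maps satisfy (12) defines a closed subset of this product. Any finitely many of these subsets intersect. By Tychonoff's theorem they all have a common point, which gives the required maps. □

**Proof of Theorem 3.2:** We use two published facts about shortest-path metrics of $H$-minor-free graphs.

- Property (P) holds with $\beta$ depending only on $H$ [12, 17].
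- For every $\varepsilon>0$ there are at most $J(H,\varepsilon)$ weighted trees, each containing the vertex set, such that no tree shortens a distance and every pair is stretched by at most $1+\varepsilon$ in some tree ([10] for planar graphs, [11] in general).

By Lemmas 3.4 and 3.5, it suffices to prove (W) with $p$ depending only on $H$ and $\gamma$.

Put $\rho=\gamma r/40$ and $\varepsilon=\gamma/160$. Root each tree and regard its edges as segments. A *hub* is a point of one of the trees whose depth is a multiple of $\rho$. Let $\mathrm{Hub}(z)$ consist of the hubs that are ancestors of $z$ at tree distance at most $5r$. For $c\in\mathrm{Hub}(z)$, let $d_c(z)$ be that distance, rounded up to a multiple of $\rho$. Then $1\le|\mathrm{Hub}(z)|\le J(200/\gamma+1)$, and:

(i) Every common hub $c$ of $z$ and $z'$ satisfies $d_c(z)+d_c(z')\ge d(z,z')$.

(ii) If $d(z,z')\le4r$, some common hub satisfies $d_c(z)+d_c(z')\le d(z,z')+5\rho$.

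For (ii), take a tree that adds at most $\rho$ to the distance, and in it the lowest hub at or above the lowest common ancestor. The detour and the rounding each add at most $2\rho$.

Draw $\theta$ as in the previous proof, and draw a uniform multiple $b$ of $\rho$ in $[0,\theta]$. For each $z$, independently choose $h(z)$ uniformly from $\mathrm{Hub}(z)$. Independently *accept*, with probability $1/2$, each pair $(c,j)$ consisting of a hub and a nonnegative multiple of $\rho$. Put
$$A=\{z:\ d_{h(z)}(z)=b,\text{ and }(c,d_c(z))\text{ is accepted for all }c\in\mathrm{Hub}(z)\},$$
$$B=\{z:\ d_{h(z)}(z)\le\theta-b\},\qquad C=\{z:\ d(z,A)\ge\theta\}.$$
By (i), a captured triple has $d(q,x)\le\theta\le d(q,y)$.

Now take a triple as in the second part of (W). Let $c_0$ be the hub given by (ii) for $q$ and $x$. Consider the event that all of the following hold:

- condition (11) is satisfied, $h(q)=h(x)=c_0$, and $b=d_{c_0}(q)$;
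- every pair $(c,d_c(q))$ with $c\in\mathrm{Hub}(q)$ is accepted;
- every pair $(c,j)$ with $c\in\mathrm{Hub}(y)$ and $j+d_c(y)<\theta+5\rho$ is rejected.

By (ii) and (11), $d_{c_0}(q)+d_{c_0}(x)\le\theta$, so the required value of $b$ is available. By (i) and (11), the last two conditions concern disjoint sets of pairs. The sizes of these sets are bounded in terms of $J$ and $\gamma$. The event therefore has probability at least some $p(H,\gamma)>0$.

On this event, $q\in A$ and $x\in B$. If some $z\in A$ had $d(z,y)<\theta$, then (ii) would give a hub $c$ for which $(c,d_c(z))$ is both accepted and rejected. Hence $y\in C$, and the triple is captured. □
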